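# Exact MAP Reconstruction of MR Images under Small Constant Noise: Dynamic Programming Is Nearly Optimal under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

The MAP estimate for Cartesian parallel imaging with a Potts prior can be computed by dynamic programming in time $2^{O(N^{d-1})}$, on an image of side $N$ in dimension $d\in\{2,3\}$. Measured data are noisy, and graph cuts usually label most pixels, so one might expect to do much better. We show that small constant noise leaves the exponent almost unchanged. Our setting is one fixed, smooth, well-conditioned array of nine coils at 6× acceleration, with a fixed number of labels and a fixed prior weight $\lambda\le 1/300$. For every $\varepsilon>0$ there is a Gaussian noise level, independent of $N$, at which exact MAP estimation for worst-case true images cannot be done in time $2^{O(N^{d-1-\varepsilon})}$, unless the randomized Exponential Time Hypothesis (ETH) fails. The main step is an unconditional construction. With high constant probability, it carries a bit through a noisy strip of length $L$ and width $O(L^\gamma)$ with bounded bias. Here $\gamma>0$ is arbitrary, and the tolerated noise depends on $\gamma$ but not on $L$.

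## 1. Introduction

Parallel imaging shortens an MR scan by skipping part of k-space, and leaves the computer to undo the aliasing. Raj, Singh and Zabih [23] posed this task as MAP estimation with a discontinuity-preserving prior. Aliasing makes their energy non-submodular, so they used the construction of Hammer *et al.* [12], which Kolmogorov had brought into vision (see [16]). They found that it typically left at most 2% of the pixels inconsistent, and they suggested a statistical explanation.

Does the randomness in real measurements make the exact MAP estimate substantially easier to find? Worst-case hardness does not answer this, because the usual reductions need precise data.

There is also a concrete reason to expect noise to help. A reduction carries bits across the image along ribbons of equal pixels. Under noise of strength $\sigma$, a ribbon of length $L$ and width $W$ acquires a bias of order $\sigma\sqrt{LW}$, while cutting it costs only $\lambda W$. Its width must therefore be proportional to its length, and only a bounded number of disjoint ribbons can cross a two-dimensional image of any size. This is the Imry–Ma effect of statistical physics.

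We show that the cross terms created by aliasing can defeat this effect almost completely. A minimization over randomly rewarded alternatives behaves like an average at positive temperature, and such an average can hide a message from the noise. Applied recursively, this idea gives wires of width $L^\gamma$ for any $\gamma>0$.

Section 2 states the problem and our results. Section 3 expresses arbitrary local cost tables with the imaging energy. Section 4 gives the noise cancellation method, and section 5 uses it to build and analyze the wires. The lower bound follows in section 6.

## 2. The noisy parallel imaging problem

The image has $N^d$ pixels, where $d\in\{2,3\}$ and $6$ divides $N$. We view the pixels as grid points $\xi\in[0,1]^d$. Six pixels spaced $1/6$ apart along $\xi_1$ form a *group*, and the groups form the *folded image*. For each group, coil $l$ measures $\sum_p S_l(p)x_p$. This defines the encoding matrix $H$.

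We fix one coil array. Let $\varphi_1,\dots,\varphi_7$ be smooth nonnegative functions on $[0,1]$ with $\sum_l\varphi_l^2=1$, each supported in an interval shorter than $1/6$. Let $\alpha(\xi)=\frac\pi2\chi_1(\xi_1)\chi_2(\xi_2)$, where $\chi_1,\chi_2$ are smooth with values in $[0,1]$ and

- $\chi_1=0$ on $[0,\frac12]$ and $\chi_1=1$ on $[\frac7{12},1]$;
- $\chi_2=1$ on $[0,\frac13]$ and $\chi_2=0$ on $[\frac23,1]$.

With $\psi=(\cos\alpha,\sin\alpha)$, the sensitivity maps are
$$S_l=\varphi_l(\xi_1)/\sqrt2\quad(l\le7),\qquad (S_8,S_9)=\psi/\sqrt2 .$$
They are smooth and nonnegative, and $\sum_lS_l^2=1$. The block of $H^tH$ belonging to a group is
$$G_{pq}=\tfrac12\big([p=q]+\psi(p)\cdot\psi(q)\big),\tag{1}$$
whose eigenvalues lie in $[\frac12,\frac72]$.

The data are $\mathbf y=H\mathbf x^*+\sigma\mathbf w$, where $\mathbf x^*$ is a real-valued true image and $\mathbf w$ is standard Gaussian. The MAP estimate minimizes
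$$E(\mathbf x)=\|\mathbf y-H\mathbf x\|^2+\lambda\sum_{(p,q)\in\mathcal N_s}[x_p\ne x_q]\tag{2}$$
over labels $x_p\in\{0,\dots,K-1\}$. Here $\mathcal N_s$ is the nearest-neighbor system. We treat the data as real numbers. Rounding them finely is one more small local perturbation, which our proofs tolerate.

Every group lies in one slice $\xi_2=\text{const}$. Dynamic programming over slices therefore minimizes (2) in time $K^{2N^{d-1}}\mathrm{poly}(N)$. Our main result nearly matches this. Randomized ETH states that no bounded-error algorithm decides 3-SAT with $v$ clauses in time $2^{o(v)}$ [14].

**Theorem 1** *Fix $d\in\{2,3\}$, $K\ge2$, $0<\lambda\le1/300$ and $0<\varepsilon<1$. There is a $\sigma_0>0$ such that the following holds for every fixed $\sigma\in(0,\sigma_0]$. Under randomized ETH, no algorithm runs in time $2^{O(N^{d-1-\varepsilon})}$ and, for every $\mathbf x^*\in[0,1]^{N^d}$, minimizes (2) with probability at least $1/2$ over the noise and its own coins.*

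We derive this from an unconditional encoding theorem. A *network* is a graph with a bit on each edge and, at each vertex, a table of costs indexed by the incident bits. The cost of an assignment is the sum of the tables.

**Theorem 2** *Fix $d,K,\lambda$ as above and $\varepsilon,\delta\in(0,1)$. There are a $\sigma_0>0$ and a randomized polynomial-time encoder with the following property. Its input is a network with $m$ vertices ($m$ large), degrees between 1 and 3, and costs in $[0,1]$. Its output is an image $\mathbf x^*\in[0,1]^{N^d}$ with*
$$N=O\big(m^{(1+\varepsilon)/(d-1)}\big),$$
*and one marked pixel per edge. For every $\sigma\le\sigma_0$, with probability at least $0.99$, the marked pixels of every minimizer of (2) give an assignment of cost at most $\mathrm{OPT}+\delta m$. Nonzero labels are read as 1.*

### 2.1. Related work

Worst-case hardness is well established for grid energies and regularized inverse problems [3, 18, 2]. Noise-free geometric lower bounds with tight exponents appear in [6]. Our model is that of smoothed analysis [24]. The general hardness results there [4] rule out running times polynomial in the input size and $1/\sigma$, and use noise that vanishes as the input grows.

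On the positive side, Lang *et al.* [17] show that LP relaxations nearly recover the MAP labeling of noisy versions of stable Potts instances. Globerson *et al.* [11] give efficient approximate recovery on noisy grids. Neither addresses exact minimization for every true image.

Aizenman and Wehr [1] made the Imry–Ma effect rigorous. Ding and Xia [7] proved exponential decay of boundary influence in the two-dimensional random-field Ising model. For general two-dimensional systems, Dario, Harel and Peled [5] bound the influence of the boundary on spatial averages.

Our construction borrows several ideas. The link between Gumbel perturbations and partition functions underlies [22, 13], and [10] combines random hashing with MAP queries to estimate partition functions. Hiding a message by random binning comes from Wyner [25], and hiding it in a parity is standard in private circuits [15]. Recursive substitution of unreliable two-terminal elements goes back to Moore and Shannon [20]. Our contribution is to combine these inside a single energy, so that its minimizer cancels unknown noise in very little space.

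## 3. Cost tables from the imaging energy

### 3.1. The likelihood term

Call the first three pixels of a group its *first sheet*, and the other three its *second sheet*. We work in the right half of the folded image, where $\psi$ is constant on each sheet of a group. In the top third ($\xi_2\ge\frac23$), all six pixels have the same $\psi$. In the bottom third of this half, which we call $Z$, the block (1) has no entries between the sheets.

A *site* is a single sheet of a group in $Z$, or a whole group elsewhere. Its *state* is its vector of labels. Two sites are adjacent if they contain neighboring pixels, so each site has at most 12 neighbors.

Up to a constant, the likelihood term of a site is $\|x-x^*\|_G^2-2\zeta\cdot x$, where $\zeta=\sigma H^t\mathbf w$. Each $\zeta_p$ has variance $\sigma^2$, and different sites have independent noise. Given a threshold $\tau\le 1/(120K)$, a site is *quiet* if $|\zeta_p|\le\tau$ at all its pixels, and *noisy* otherwise.

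We give each site a set $A$ of intended states. A *passive* site has $A=\{0\}$. An *active* site has $A=\{0,e_i\}$, $\{e_i,e_j\}$ or $\{e_i,e_j,e_l\}$, where the unit vectors belong to pixels with the same $\psi$. The true image at the site is a convex combination $x^*=\sum_{a\in A}t_a a$ with every $t_a\ge0.3$.

**Lemma 1** *For some constant $c_0$ depending on the site, $\|x-x^*\|_G^2$ equals $c_0-t_a$ at $x=a\in A$, and is at least $c_0$ at every other integer state. At a quiet site, replacing a state outside $A$ by one in $A$ lowers $E$, whatever the other sites do.*

PROOF: By (1), a nonzero integer vector $z$ has
$$\|z\|_G^2=\tfrac12|z|^2+\tfrac12\Big|\sum_pz_p\psi(p)\Big|^2\ge1 .$$
Equality holds for differences of distinct elements of $A$. The first claim now follows from
$$\|x-x^*\|_G^2=\sum_at_a\|x-a\|_G^2-\sum_at_a\|a-x^*\|_G^2 .$$
The replacement gains at least $0.3$. It loses at most $36\lambda\le0.12$ in the prior and at most $12K\tau\le0.1$ in the noise term. ■

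### 3.2. The prior term

Suppose every site is in an intended state. Call a pixel *variable* if it is not constant on $A$. All other pixels are 0.

The Potts terms between variable and constant pixels add between $0$ and $6\lambda$ to the cost of each state. By Lemma 1 we can choose the $t_a$ to cancel this and to leave any prescribed state costs in $[0,\lambda]$. This needs only $|t_a-1/|A||\le7\lambda$, so $t_a\ge0.3$ still holds. Up to a constant, the noise-free energy is then the sum of the prescribed costs, plus $\lambda$ for each unequal pair of neighboring variable pixels.

**Lemma 2** *For every $q$ there is a planar pattern of active sites, contained in a box in either sheet and with $q$ outgoing paths, that has the following property. For any $U:\{0,1\}^q\to[0,\lambda]$, the weights $t_a$ can be chosen so that the minimum noise-free energy over intended states, given the bits at the ends of the paths, is $U$ plus a constant.*

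PROOF: A tree of sites $\{0,e_i\}$ copies a bit. A site $\{e_i,e_j\}$ on a path negates the bit and moves it from pixel $i$ to pixel $j$. The moves $1\to2\to3\to1$ give a pure negation, so a bit can be delivered to any pixel of the sheet with either sign.

A site $\{e_1,e_2,e_3\}$ imposes the relation $R$ that exactly one of three bits is 1. As in [9], the clause $a\vee b\vee c$ is expressed by the planar formula
$$R(\neg a,z_1,z_2)\wedge R(b,z_2,z_3)\wedge R(\neg c,z_3,z_4).$$

Write a 3-CNF formula that forces one indicator variable for each of the $2^q$ input patterns. Draw it in a box with the inputs on the boundary, and remove crossings with Lichtenstein's crossover [19]. Transfer the drawing to a fine enough grid. Give each indicator the corresponding value of $U$ as its cost.

Every input has an extension with no unequal pair, and all such extensions cost $U$. Any other extension costs at least $\lambda\ge U$. ■

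In the top third, a site $\{e_i,e_j\}$ with $i\le3<j$ also lets a path change sheets.

## 4. Noise cancellation via random tables

Write $\operatorname{osc}f=\max f-\min f$ and $\Sigma=\{0,1\}^n$. If a symbol of $\Sigma$ passes through $n$ stages, each with a cost of oscillation $s$, the total oscillation can be $ns$. The next lemma reduces this to $60s$ while only doubling the width. It needs no knowledge of the costs beyond the bound $s$.

**Lemma 3** *Let $n$ be large. For $1\le t\le n$, let $f_t,f'_t:\Sigma\to\mathbb R$ have oscillation at most $s$, and put $T=6s/n$. For each $t$ and each $(a,a')\in\Sigma^2$, independently draw a uniform symbol $\pi_t(a,a')\in\Sigma$ and a standard Gumbel variable $g_t(a,a')$, clipped to $[-3n,3n]$. With probability at least $1-2^{2-n}$, all $\pi_t$ are onto and*
$$f(z)=\sum_{t=1}^n\ \min_{\pi_t(a,a')=z}\big(f_t(a)+f'_t(a')-Tg_t(a,a')\big)\tag{3}$$
*has oscillation at most $60s$.*

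PROOF: Clipping has an effect with probability at most $2n4^ne^{-3n}\le2^{-n}$, so we analyze the unclipped variables.

Shift the costs so that the weights $e^{-(f_t(a)+f'_t(a'))/T}$ lie in $[e^{-n/3},1]$. Let $Q_t(z)$ be the total weight of $\pi_t^{-1}(z)$. It is a sum of independent variables in $[0,1]$. Its mean $\mu_t$ does not depend on $z$, and $\mu_t\ge2^ne^{-n/3}\ge2^{n/2}$. By Chernoff's bound, $\mu_t/2\le Q_t(z)\le2\mu_t$ for all $t$ and $z$, except with probability $2n2^n\exp(-2^{n/2}/8)\le2^{-n}$.

Condition on such maps $\pi_t$. By the max-stability of the Gumbel law, the $t$-th term of (3) equals
$$-T\ln Q_t(z)-T\tilde g_t(z),$$
where the $\tilde g_t(z)$ are independent standard Gumbel variables.

Since $\mathbb Ee^{\pm\tilde g/2}=\Gamma(1\mp\frac12)\le\sqrt\pi$,
$$\Pr\Big(\Big|\sum_t\tilde g_t(z)\Big|>4n\Big)\le2(\sqrt\pi e^{-2})^n\le2\cdot4^{-n}.$$
A union bound over $z$ costs $2^{1-n}$. Outside these events, $\operatorname{osc}f\le2nT(4+\ln2)<60s$. ■

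We next build a self-reproducing element. A network with two terminal edges has a *table* $F(a,b)$, its minimum cost given the terminal bits. We define
$$\text{bias}=|F(0,0)-F(1,1)|,\qquad \text{stiffness}=\min_{a\ne b}F(a,b)-\max_aF(a,a).$$
For a constant $J$, a table is *good* if its bias is at most $1$ and its stiffness is at least $J$. It is *acceptable* if its bias is at most $13$ and its stiffness is at least $J/2$.

A *bend* is a vertex of degree two with table $J[a\ne b]$. For $J\ge26$, a series of bends and at most 13 good tables is acceptable.

A *repeater* with $k$ stages is a row of $k+1$ vertices, called junctions, with a terminal edge at each end. Consecutive junctions are joined by parallel *slots*, into which two-terminal networks can be inserted.

**Lemma 4** *Fix $r$. Take $n$ large and then $J$ large, and put $D=n^4$ and $p_0=n^{-2r-9}$. For both $k=1$ and $k=n^r$ there is a $k$-stage repeater, with at most $D$ slots per stage and bounded random junction tables, that has the following property. Suppose the tables in the slots are independent of each other and of the junctions, and each is acceptable with probability at least $1-13p_0$. Then with probability at least $1-p_0/2$, the resulting table has bias at most $\frac12$ and stiffness at least $J+\frac12$.*

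PROOF: We treat $k=n^r$. For $k=1$, use level $0$ in place of level $r$ below.

Put $c=J/4$. Each constraint in the construction is a term that costs $7c$ when violated. Every auxiliary bit and every added term is located at one junction. The table of a junction is the minimum of its terms over its auxiliary bits.

*Links.* Cap both ends of a slot, so that its table $F$ becomes
$$\tilde F(a,b)=\min_{a',b'}\big(c[a\ne a']+F(a',b')+c[b'\ne b]\big).$$
We always have $\operatorname{osc}\tilde F\le2c$. If $F$ is acceptable, then $\tilde F$ is $c[a\ne b]$ plus a function of oscillation at most 13. A link consists of eight capped slots that share the bits $a$ and $b$.

*Cables.* A cable has a symbol of $\Sigma$ at each end. A level-0 cable is $n$ parallel links.

A level-$i$ cable has $n$ consecutive segments, each a pair of parallel level-$(i-1)$ cables. Draw fresh $\pi_t$ and $g_t$ as in Lemma 3 with $s=s_{i-1}$, where $s_i=104\cdot60^in$. Segment $t$ pays $-Tg_t$ of the pair of symbols at its left end. At each of its ends, it presents the image under $\pi_t$ of the pair there. Constraints make consecutive segments present the same symbol, and identify the two outermost presented symbols with the cable's end symbols.

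A level-$r$ cable spans $n^r$ stages and is $2^rn$ links wide.

*Parity.* Take $n^2$ parallel level-$r$ cables. Constrain the end symbols of each to two fixed values, read as 0 and 1. Give the value 1 at the left end of each cable an independent extra cost, uniform in $[-s_r,s_r]$. At each end of the repeater, constrain the terminal bit to be the parity of the $n^2$ cable bits. There are $2^{r+3}n^3\le D$ slots per stage.

*Analysis.* The probability that two slots are unacceptable is at most $(13p_0kD)^2/2\le p_0/4$. Condition on slot tables of which at most one is unacceptable.

Call a configuration *feasible* if it meets all constraints and every link has equal ends. On feasible configurations, a level-0 cable with acceptable slots has a cost of oscillation at most $s_0$. Apply Lemma 3 level by level, to polynomially many cables. Except with probability $e^{-\Omega(n)}$, all maps $\pi_t$ are onto, and every level-$r$ cable with only acceptable slots has a cost of oscillation at most $s_r$.

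There are at least $n^2-1$ such cables. With the extra cost included, each one independently has its two bit values within $\frac12$ of each other in cost, with probability at least $1/(4s_r)$. Since $s_r=O(n)$, some cable is *balanced* in this sense, except with probability $e^{-\Omega(n)}$. For large $n$ these failures total at most $p_0/4$.

Feasible configurations exist exactly when the terminal bits agree. Switching the balanced cable switches both terminal bits. Hence the two feasible minima differ by at most $\frac12$.

Finally, the cost is a sum of nonnegative penalties and a remainder. The penalties vanish on feasible configurations and total at least $7c$ on all others. The remainder has oscillation at most $2c+B$, where $2c$ accounts for the unacceptable slot and $B$ depends only on $n$ and $r$. Take $c\ge B+1$. Then the minima with equal terminal bits are feasible, and the stiffness is at least $5c-B\ge J+\frac12$. ■

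The width of this repeater is at most $n^4$, while its length is an arbitrarily high power of $n$.

## 5. Our encoding method

Put $\gamma=\varepsilon/5$ and $r=\lceil5/\gamma\rceil$. Fix $n$ and $J$ for Lemma 4, large enough that $p_0$ and $1/J$ are small compared with $\delta$. From now on $k=n^r$, so $k^\gamma\ge12D$. Put $\theta=1/(100D)$.

The remaining constants $u_0,L_0,M,\tau,\sigma_0$ are chosen in that order. None depends on $m$ or $N$.

### 5.1. Thin wires

Consider a segment of length $L\ge1$, with abscissa $u\in[0,L]$. Its *sleeve* consists of the points whose height is at most
$$\min(\theta u,\ \theta(L-u),\ L^\gamma)$$
in absolute value. Its *double sleeve* allows twice this height.

We define a *wire* along the segment, a two-terminal network drawn in the plane. If $L\le L_0$, it is one edge. Otherwise put $\ell=L^\gamma/\theta$. We draw a skeleton consisting of a *taper* on $[0,\ell]$, a *core* on $[\ell,L-\ell]$ and a second taper on $[L-\ell,L]$. We then replace each segment of the skeleton by a wire, recursively. The core provides the length. The tapers give the wire pointed ends, so that many wires can meet at one junction.

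*The core* is a $k$-stage repeater with equally spaced junctions on the axis. Let $h=(L/k)^\gamma$. Slot $i$ of a stage rises with slope $10\theta i$ to height $10ih$, runs horizontally, and descends symmetrically. Its two corners are bends.

*A taper* is a nest of one-stage repeaters, symmetric about $u=\ell/2$. We describe its left half. Put
$$u_j=u_0(4D)^{2j},\qquad h_j=\tfrac1{10}\theta u_j(4D)^{-j-1},$$
and use the depths $j\ge0$ with $u_j\le\ell/4$.

A repeater at depth $j$ is named by a word $(i_1,\dots,i_j)$ of slot indices. The word determines a ray from the origin, of slope $\beta=\theta\sum_{l\le j}i_l(4D)^{-l}$. The left junction of the repeater lies on this ray at abscissa $u_j$. One edge joins the origin to the junction at depth 0.

Slot $i$ runs straight from the junction to the ray of $(i_1,\dots,i_j,i)$, and meets it in a bend at abscissa $u_j+h_j/\theta$. It then follows that ray to the repeater at depth $j+1$, which forms the middle of the slot. At the last depth it instead follows the ray to a bend at $u=\ell/2$.

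Choose $u_0$ so that $(3u_{j+1})^{1/2}\le h_j$ for all $j$. This is possible because both sides grow by the factor $4D$ per depth. Then choose $L_0\ge u_0$ so large that, for $L>L_0$, we have $4u_0\le\ell\le L/4$ and each stage of the core is longer than $3h/\theta$, with $h\ge1$. All skeleton segments then have lengths between $1$ and $L/2$, so the recursion ends.

A *unit* is a repeater together with everything inside its slots. A wire is a series of at most three units. A slot is therefore a series of bends and at most $4\cdot3+1=13$ units, which we call *children* of the enclosing unit. Different repeaters use independent randomness.

**Lemma 5** *There is a constant $c_1>0$, independent of $L$, such that:*

1. *A wire lies in its sleeve.*
2. *Its edges have lengths in $[1,L_0]$. Edges with a common endpoint meet at an angle of at least $9\theta$, and other pairs of edges are at least $\theta$ apart.*
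3. *If a point of a unit is at distance $\rho\ge1$ from the nearer end junction of that unit, then it is at distance at least $c_1\rho^\gamma$ from the rest of the wire and from the complement of the double sleeve.*

PROOF: We first examine one skeleton. All its slopes are at most $1/9$ in absolute value. In a taper, slot $i$ leaves its junction with slope $\beta'+10\theta i$, where $\beta'$ is the slope of the ray it is heading for. So in both the core and the tapers, adjacent segments meet at angles of at least $9\theta$.

In the core, sleeves have half-width at most $h$, and non-adjacent segments are at least $9h$ apart.

In a taper, the slot segments at depth $j$ have length at most $3u_{j+1}$, so their sleeves have half-width at most $h_j$. Words of length $j+1$ give distinct multiples of $\theta(4D)^{-j-1}$ as slopes. Their rays are therefore vertically at least $10h_j$ apart for $u\ge u_j$. The segments leaving a junction use at most a quarter of the gap to the next ray of that junction's depth. It follows that non-adjacent segments of depths $i\le j$ are at least $9h_j$ apart.

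The core and the tapers occupy separate ranges of $u$. Hence the double sleeves of all skeleton segments are disjoint, apart from common endpoints.

The core, with its double sleeves, has height at most $(10D+2)h\le L^\gamma$. The left half of a taper lies below slope $\theta/3$, and $h_j\le\theta u_j/40$. Thus every recursively replaced segment has its double sleeve inside the main sleeve. Claim 1 follows by induction.

Claim 2 also follows by induction. Each wire begins and ends with an edge of length at least 1 along its segment. The sleeves of adjacent segments are separated by an angle of at least $7\theta$, and those of non-adjacent segments by a distance of at least 1.

For units inside recursively inserted wires, claim 3 follows by induction from the disjointness and containment of the double sleeves. It remains to check the units of the skeleton itself.

A point of the core is at distance $\Omega(\rho)$ from the tapers, and at least $L^\gamma/2$ from the complement of the double sleeve.

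Now take a point of a taper unit, in the sleeve of a segment of depth $j$. It is at distance $\Omega(h_j)$ from the other branches, and $h_j\ge(3u_{j+1})^\gamma\ge\rho^\gamma$. It is at distance $\Omega(\rho)$ from the two wires that enter the unit and from everything beyond the taper. Its distance from the complement of the double sleeve is $\Omega(\theta\rho)$. ■

### 5.2. Laying out the network

Multiply the input tables by $J/2$. We will replace each input edge by a wire. Divide the folded image into tiles of side $b=\lceil N^{2\gamma}\rceil$, and give each input vertex a tile. Its half-edges leave through different faces and continue as parallel tracks of tiles. It remains to permute the tracks so that the two halves of every edge are neighbors, and to join them.

For $d=2$, use radix sort on the target positions, in $O(\log m)$ rounds. A round starts in the top third, where each track moves to the sheet given by its current binary digit. The tracks descend into $Z$. There, at least one tile away from the boundary of $Z$, they are stably partitioned by that digit. Only tracks in different sheets cross. The tracks then turn and return to the top. Each round uses $O(m)$ columns of tiles.

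For $d=3$, stay in the top third and arrange the tracks in a square array of side $O(\sqrt m)$. By König's edge-coloring theorem, every permutation of the array is a product of three permutations, acting within rows, columns and rows. One row can be permuted in two adjacent planes of $O(\sqrt m)\times O(\sqrt m)$ tiles. So a cube of side $O(\sqrt m)$ tiles suffices, as in [6].

Since $(1+\varepsilon)(1-2\gamma)>1$, both layouts fit in an image with $N=\Theta(m^{(1+\varepsilon)/(d-1)})$. They occupy an $o(1)$ fraction of it.

Every route has length $O(N\log N)$. A wire of matching length, magnified by a constant $M$, therefore has a double sleeve of width $o(b)$. Lay it along the middle of its route by a piecewise linear map of bounded distortion. Away from their common ends, different routes are $\Omega(b)$ apart in the graph of sites. The same holds for non-consecutive tiles of one route.

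Let $\kappa>0$ be a constant such that every vertex table, shifted to be nonnegative and multiplied by $\kappa$, has values in $[0,\lambda]$. By claim 2 of Lemma 5, a large enough $M$ leaves room to replace each vertex by a box from Lemma 2, and each edge by an induced path of bounded length. The paths are mutually non-adjacent, and contain any needed changes of pixel or sheet.

On a straight stretch of sites $\{0,e_i\}$ in each path, designate the middle site as the *port* of the edge. The *cell* of a vertex is its box together with the paths up to, but excluding, the ports. Set the weights so that each cell realizes $\kappa$ times its table and the ports have no cost. All other sites are passive. This defines $\mathbf x^*$ in polynomial time. For each input edge, mark the variable pixel of its first port.

The positions of the active sites are deterministic. The random table of a junction affects only the weights in its own cell.

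### 5.3. Error analysis

Gaussian noise is unbounded, so some passive sites leave the state 0, and these can connect different units. Let $\eta$ bound the probability that a site is noisy. For fixed $\tau$, we can make $\eta$ as small as we wish by decreasing $\sigma_0$.

The active sites of a unit are its cells and the ports of its non-terminal edges. Assign every site to a nearest active site, breaking ties by a fixed rule. The *territory* of a unit is the set of sites assigned to its active sites. Disjoint units have disjoint territories, and the passive neighbors of a port are assigned to that port.

A *cluster* is a connected component of noisy passive sites. A unit is *sealed* if every cluster adjacent to one of its active sites lies in its territory and touches no active site outside the unit.

**Lemma 6** *The probability that a unit is not sealed tends to 0 with $\eta$, uniformly over all units and all $N$.*

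PROOF: For an active site $z$ of the unit, let $\Delta(z)$ be its distance to the active sites outside the unit. If the unit is not sealed, then for some $z$ a path of $\lceil\Delta(z)/2\rceil$ distinct noisy sites starts next to $z$. For a given $z$, this has probability at most $(12\eta)^{\lceil\Delta(z)/2\rceil}$.

Suppose $z$ comes from a point of the drawing at distance $\rho$ from the nearer end junction. By Lemma 5 and the separation of the routes, $\Delta(z)\ge\max(1,2c_2\rho^\gamma)$ for a constant $c_2>0$. Only $O(1+\rho^2)$ active sites come from distance at most $\rho$. The probability is therefore at most a constant times
$$\sum_{\rho=0}^\infty(1+\rho^2)(12\eta)^{\max(1,\,c_2\rho^\gamma)},$$
which tends to 0 by dominated convergence. ■

We now define the *actual table* of a unit. Fix its two terminal ports to the bits $(a,b)$, and all other sites outside its territory to 0. Minimize the terms of $E$ that involve the territory, and divide by $\kappa$. This table depends only on the noise in the territory and on the randomness of the unit's own repeaters.

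**Lemma 7** *For small enough $\tau$, and then small enough $\sigma_0$, the actual table of each unit is good with probability at least $1-p_0$.*

PROOF: We use induction on the nesting. Call a cell or port of the unit its *own* if it belongs to no child. The number of own sites and the number of children are bounded by constants.

Call the unit *clean* if its own sites and their neighbors are quiet and all its children are sealed. By Lemma 6, it is clean with probability at least $1-p_0/2$ once $\sigma_0$ is small.

Suppose it is clean. By Lemma 1, in each minimization the quiet passive sites are 0 and the quiet active sites are in intended states. A cluster that touches no active site of the unit contributes only a constant. Every other cluster touches exactly one child and lies in that child's territory.

Once the own and terminal ports are fixed, the minimization therefore splits over the own cells and the children. Up to constants, each child contributes its actual table. Each own cell contributes its designed table, apart from noise. The noise at the own sites has total oscillation $O(\tau/\kappa)$, which we make at most $\frac12$.

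So the actual table differs by a function of oscillation at most $\frac12$ from the table of the designed repeater, with the actual tables of the children placed in its slots. Without any conditioning, the children's tables are independent of each other and of this repeater's junctions. By induction, each slot is acceptable with probability at least $1-13p_0$. Lemma 4 and a union bound with the failure of cleanness finish the proof. ■

PROOF OF THEOREM 2: Call the wire of an input edge *sound* if two conditions hold:

- Its (at most three) outermost units are good and sealed.
- Its ports outside those units, the cells of its two input vertices, and all neighbors of these sites are quiet.

For small $\sigma_0$, a wire is unsound with probability at most $4p_0$. There are at most $3m/2$ wires. By Markov's inequality, with probability at least $0.99$ the number $\nu$ of unsound wires is at most $600p_0m$.

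Take any minimizer of $E$. Let $V'$ be the set of input vertices that meet a sound wire. Allow only the cells of $V'$, the sound wires and their attached clusters to vary. The minimization splits as in Lemma 7. In units of $\kappa$, and up to a total error $O(m)$ with an absolute constant:

- Each vertex of $V'$ contributes $J/2$ times its input table.
- Each sound wire contributes a constant if its end ports agree, and at least $J/2$ more if they disagree.

In the minimizer, let $C$ be the total input cost at the vertices of $V'$, each evaluated at its own ports. Let $\nu'$ be the number of sound wires whose ends disagree. Compare this with writing an optimal assignment on all sound wires. At most $2\nu$ vertices meet an unsound wire, so
$$C+\nu'\le\mathrm{OPT}+2\nu+O(m/J).$$
The assignment read from the marked pixels has cost at most
$$C+\nu'+2\nu\le\mathrm{OPT}+2400p_0m+O(m/J)\le\mathrm{OPT}+\delta m .\qquad■$$

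## 6. The lower bound

We use Dinur's quasi-linear PCP theorem [8], together with the degree reduction of [21]. These map a 3-CNF formula with $v$ clauses, in polynomial time, to one with $v\,\mathrm{polylog}\,v$ clauses in which each variable occurs a bounded number of times. Satisfiable formulas remain satisfiable. For an unsatisfiable formula, every assignment violates a fixed positive fraction of the new clauses.

PROOF OF THEOREM 1: Turn each new clause into a vertex, and each variable into a bounded tree of equality vertices of degree at most 3. Charge 1 for each violated vertex. This network has $m=v\,\mathrm{polylog}\,v$ vertices. For some constant $\delta>0$, its optimum is 0 if the formula is satisfiable, and exceeds $\delta m$ otherwise.

Apply Theorem 2 with $\varepsilon/2$ and $\delta$. Sample the noise and run the supposed algorithm. Accept if the marked pixels give an assignment of cost at most $\delta m$.

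An unsatisfiable formula is never accepted. A satisfiable one is accepted with probability at least $0.49$, which repetition amplifies. Since $d\le3$,
$$N^{d-1-\varepsilon}=O\big(m^{(1+\varepsilon/2)(1-\varepsilon/2)}\big)=o(v).$$
This contradicts randomized ETH. ■

### 6.1. Comparison with [23]

The analysis in [23] centers on the number of pixels that the construction of [12] leaves inconsistent. On our hard instances this number is very small.

**Corollary 1** *For $K=2$, Theorem 1 remains true for a family of true images on which the expected fraction of inconsistent pixels is at most $e^{-1/(9\sigma^2)}+o(1)$.*

PROOF: All but an $o(1)$ fraction of the pixels lie in passive sites. Raising such a pixel $p$ from 0 to 1 increases $E$ by at least $1-2\zeta_p-6\lambda$, whatever the other labels are. If $\zeta_p<0.49$, both copies of $p$ in the doubled energy of [12] therefore strictly prefer the label 0, and $p$ is consistent. Finally, $\Pr(\zeta_p\ge0.49)\le e^{-1/(9\sigma^2)}$. ■

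A single graph cut can thus settle almost every pixel, while the remaining ones need nearly the full exponent of dynamic programming.

Our results have three limits. They concern exact minimization for worst-case true images, and say nothing against the quality of approximate reconstructions. They use one particular coil array, and in two dimensions they rely on its zone of uncoupled sheets. Finally, $\sigma_0$ is very small and depends on $\varepsilon$. Theorem 1 excludes every running time $2^{f(\sigma)N^{d-1-\varepsilon}}$ with fixed $\varepsilon$, but we have not proved that one noise level works for all $\varepsilon$.

## References

[1] M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Communications in Mathematical Physics*, 130, 1990.

[2] B. Alexeev and R. Ward. On the complexity of Mumford-Shah type regularization, viewed as a relaxed sparsity constraint. arXiv:1001.2952, 2010.

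[3] F. Barahona. On the computational complexity of Ising spin glass models. *Journal of Physics A*, 15, 1982.

[4] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35, 2006.

[5] P. Dario, M. Harel, and R. Peled. Quantitative disorder effects in low-dimensional spin systems. arXiv:2101.01711, 2021.

[6] M. de Berg, H. Bodlaender, S. Kisfaludi-Bak, D. Marx, and T. van der Zanden. A framework for ETH-tight algorithms and lower bounds in geometric intersection graphs. In *STOC*, 2018.

[7] J. Ding and J. Xia. Exponential decay of correlations in the two-dimensional random field Ising model. *Inventiones Mathematicae*, 224, 2021.

[8] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54, 2007.

[9] M. Dyer and A. Frieze. Planar 3DM is NP-complete. *Journal of Algorithms*, 7, 1986.

[10] S. Ermon, C. Gomes, A. Sabharwal, and B. Selman. Taming the curse of dimensionality: Discrete integration by hashing and optimization. In *ICML*, 2013.

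[11] A. Globerson, T. Roughgarden, D. Sontag, and C. Yildirim. Tight error bounds for structured prediction. arXiv:1409.5834, 2014.

[12] P. L. Hammer, P. Hansen, and B. Simeone. Roof duality, complementation and persistency in quadratic 0-1 optimization. *Mathematical Programming*, 28, 1984.

[13] T. Hazan and T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. In *ICML*, 2012.

[14] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 2001.

[15] Y. Ishai, A. Sahai, and D. Wagner. Private circuits: Securing hardware against probing attacks. In *CRYPTO*, 2003.

[16] V. Kolmogorov and C. Rother. Minimizing non-submodular functions with graph cuts - a review. Technical Report MSR-TR-2006-100, Microsoft Research, 2006.

[17] H. Lang, A. Reddy, D. Sontag, and A. Vijayaraghavan. Beyond perturbation stability: LP recovery guarantees for MAP inference on noisy stable instances. arXiv:2103.00034, 2021.

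[18] M. Li, A. Shekhovtsov, and D. Huber. Complexity of discrete energy minimization problems. arXiv:1607.08905, 2016.

[19] D. Lichtenstein. Planar formulae and their uses. *SIAM Journal on Computing*, 11, 1982.

[20] E. F. Moore and C. E. Shannon. Reliable circuits using less reliable relays. *Journal of the Franklin Institute*, 262, 1956.

[21] C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43, 1991.

[22] G. Papandreou and A. Yuille. Perturb-and-MAP random fields: Using discrete optimization to learn and sample from energy models. In *ICCV*, 2011.

[23] A. Raj, G. Singh, and R. Zabih. MRF's for MRI's: Bayesian reconstruction of MR images via graph cuts. In *CVPR*, 2006. Revised July 2006.

[24] D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51, 2004.

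[25] A. D. Wyner. The wire-tap channel. *Bell System Technical Journal*, 54, 1975.
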